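# A SHORT CONVERGENCE PROOF FOR PRIMAL-DUAL BASED METHODS FOR TOTAL VARIATION MINIMIZATION WITH FINITE ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Yuan proved that the primal-dual scheme with a combination factor $\theta\in[-1,1]$ converges for the finite element total variation model, under a condition on the step size. We give a proof of a few lines. It eliminates the dual error from the one-step estimate and shows directly that the primal errors are square summable. It needs neither a positive definite block operator nor a passage to the limit in a variational inequality, and it works under a weaker step size condition. Under their original conditions, we also recover their contraction inequalities and convergence rates, both for this scheme and for its prediction-correction variant. Their nonergodic rate for the uncorrected scheme is extended from $\theta=1$ to every $\theta$ satisfying their step size condition.

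**Key words.** Total variation minimization, saddle-point problem, finite element method, primal-dual method, convergence rate.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain with a triangulation $\mathcal T_h$, and let $g\in L^2(\Omega)$ and $\alpha>0$. The total variation (TV) model of Rudin, Osher and Fatemi [8] minimizes

$$E(u)=\|Du\|+\frac{\alpha}{2}\|u-g\|_{L^2(\Omega)}^2. \tag{1.1}$$

Following Bartels [2], let $U=\mathcal S^1(\mathcal T_h)$ consist of the continuous piecewise affine functions and $P=\mathcal L^0(\mathcal T_h)^d$ of the piecewise constant vector fields. With $B=\{q\in P:|q|\le1\text{ a.e.}\}$, we have for $u\in U$

$$E(u)=\max_{p\in B}\mathcal E(u,p),\qquad \mathcal E(u,p)=\frac{\alpha}{2}\|u-g\|_{L^2(\Omega)}^2+\int_\Omega\nabla u\cdot p\,\mathrm dx. \tag{1.2}$$

For $\tau,\sigma>0$ and a combination factor $\theta$, the primal-dual scheme for this saddle-point problem reads

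$$
\begin{aligned}
u^{n+1}&=\arg\min_{v\in U}\Big\{\mathcal E(v,p^n)+\frac1{2\tau}\|v-u^n\|_{L^2(\Omega)}^2\Big\},\\
\tilde u^{n+1}&=u^{n+1}+\theta(u^{n+1}-u^n),\\
p^{n+1}&=\arg\max_{q\in B}\Big\{\mathcal E(\tilde u^{n+1},q)-\frac{\sigma}{2\tau}\|q-p^n\|_{L^2(\Omega)}^2\Big\}.
\end{aligned}\tag{1.3}
$$

Let $\|\nabla\|$ be the norm of $\nabla:U\to P$ with respect to the $L^2$ norms, and put

$$a=\alpha\tau,\qquad \lambda=\frac{\tau^2\|\nabla\|^2}{\sigma}.$$

The main convergence theorem of Tian and Yuan [10, Theorem 4.3] states that $u^n$ tends to the minimizer of $E$ in $U$ whenever $\theta\in[-1,1]$ and

$$\kappa:=\Big(\theta^2+\frac{(1-\theta)^2}{2a}\Big)\lambda<1. \tag{1.4}$$

Their proof writes (1.3) as a variational inequality with a nonsymmetric block operator and splits off a symmetric operator $G$. The remainder is absorbed into a second operator $Q$, and (1.4) makes both $G$ and $Q$ positive definite. It follows that the increments of the iterates vanish. A limit is then taken in the variational inequality, with the supporting compactness argument left implicit.

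Several other analyses of (1.3) are available. The case $\theta=1$ was treated by Chambolle and Pock [3], by He and Yuan [5] as a proximal point method, and by Bartels [2] for finite elements. Strong convexity was used for $\theta=0$ in [4], and for $\theta\in[0,1]$ with a semiconvex regularizer in [7]. Without strong convexity, longer Lyapunov arguments cover $\theta>1/2$ in [1] and $0<\theta\le1/2$ in [12]. For $\theta\ge0$, a descent argument based on the Kurdyka–Łojasiewicz property appears in [9]. The last three papers allow larger steps than ours in parts of their ranges, but none of these convergence results covers (1.3) with $\theta<0$.

Our proof is also an energy argument. Its coupling term is the one in the norms of [5, 10], and deducing convergence from summability of the primal errors follows the argument of [2] for $\theta=1$. The simplification comes from completing a different square. This leaves a quadratic form in two consecutive primal errors alone, and the energy that telescopes this form is nonnegative for all parameter values.

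The paper makes three contributions.

1) We give a short proof that $u^n$ converges for every real $\theta$ such that

$$\lambda(1-\theta)^2<2a\qquad\text{and}\qquad\lambda(1+\theta)^2<4+2a. \tag{1.5}$$

Condition (1.4) implies (1.5), so this contains the theorem of [10].

2) Under (1.4), we recover the contraction inequality and the rates of [10] with the same constants. We also obtain a nonergodic rate for $\theta\ne1$, which is left open in [10, Section 4.2].

3) For $\theta\in[-1,1]$, $\lambda<1$ and a relaxation factor in $(0,1]$, we derive the convergence and rates of the prediction-correction scheme of [10] from one short estimate.

Section 2 fixes the notation, and Section 3 restates the scheme in it. The main theorem is proved in Section 4.1, and the rates in Section 4.2. Section 5 treats the prediction-correction scheme, and Section 6 concludes. No result from the literature is used in the proofs.

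## 2. Preliminary

We give $U$ the $L^2$ inner product and $P$ the $L^2$ inner product multiplied by $\sigma$. Both, and the product inner product on $U\times P$, are written $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. The operator $A=(\tau/\sigma)\nabla:U\to P$ satisfies

$$\langle Av,q\rangle=\tau\int_\Omega\nabla v\cdot q\,\mathrm dx,\qquad \|A\|^2=\lambda.$$

Replacing $g$ by its $L^2$ projection onto $U$ changes $E|_U$ by a constant and does not change (1.3). We therefore assume $g\in U$, so that

$$\tau E(v)=\frac a2\|v-g\|^2+\max_{q\in B}\langle Av,q\rangle,\qquad v\in U.$$

The following optimality condition is standard [2].

**Lemma 2.1.** *There is a pair $\mu_*=(u_*,p_*)\in U\times B$ such that*

$$a(u_*-g)+A^*p_*=0,\qquad \langle Au_*,q-p_*\rangle\le0\quad\forall\,q\in B. \tag{2.1}$$

*For any such pair, $u_*$ is the unique minimizer of $E$ in $U$.*

*Proof.* Let $p_*$ minimize $\|ag-A^*q\|^2$ over the compact convex set $B$, and set $u_*=g-A^*p_*/a$. The first-order condition for $p_*$ is the inequality in (2.1). For any pair satisfying (2.1) and any $v\in U$,

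$$\tau E(v)-\tau E(u_*)\ge\frac a2\big(\|v-g\|^2-\|u_*-g\|^2\big)+\langle A(v-u_*),p_*\rangle=\frac a2\|v-u_*\|^2.\qquad\square$$

From now on, $\mu_*$ denotes any pair satisfying (2.1).

## 3. The General Primal-Dual Scheme

Multiply the optimality conditions of the two subproblems in (1.3) by $\tau$. One iteration is then the map $T:(u,p)\mapsto(\bar u,\bar p)$ from $U\times P$ to $U\times B$ determined by

$$
\begin{aligned}
&\bar u-u+a(\bar u-g)+A^*p=0,\\
&\big\langle p+A(\bar u+\theta(\bar u-u))-\bar p,\ q-\bar p\big\rangle\le0\quad\forall\,q\in B.
\end{aligned}\tag{3.1}
$$

The first line is solved explicitly for $\bar u$. The second defines $\bar p$ as a projection onto $B$.

> **Algorithm 1.** Choose $\mu^0=(u^0,p^0)\in U\times P$, $\tau,\sigma>0$ and $\theta\in\mathbb R$. For $n\ge0$, set $\mu^{n+1}=(u^{n+1},p^{n+1})=T\mu^n$.

## 4. Convergence Analysis for Algorithm 1

### 4.1. Convergence

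For $\xi=(x,y)\in U\times P$, define

$$W(\xi)=\|y\|^2-2\theta\langle Ax,y\rangle,\qquad V(\xi)=W(\xi)+c\|x\|^2,\qquad c=\lambda\theta^2+|1-\lambda\theta|.$$

Since $c\|x\|^2\ge\|\theta Ax\|^2$, we always have $V(\xi)\ge\|y-\theta Ax\|^2\ge0$. Condition (1.5) says that the number

$$\delta:=2+2a-\lambda(1+\theta^2)-2|1-\lambda\theta|=\min\big\{2a-\lambda(1-\theta)^2,\ 4+2a-\lambda(1+\theta)^2\big\}$$

is positive.

**Theorem 4.1 (Convergence).** *Let $\{\mu^n\}$ be generated by Algorithm 1 under (1.5). Then*

$$\delta\sum_{n=1}^\infty\|u^n-u_*\|^2\le V(\mu^0-\mu_*), \tag{4.1}$$

*so $u^n$ converges to the unique minimizer of $E$ in $U$. In particular, this holds under (1.4).*

*Proof.* Write $\xi=(x,y)=\mu^n-\mu_*$, $\bar\xi=(\bar x,\bar y)=\mu^{n+1}-\mu_*$ and $z=\bar x-\theta x$. Subtract the equation in (2.1) from that in (3.1). Add the inequality in (3.1) with $q=p_*$ to that in (2.1) with $q=p^{n+1}$. This gives

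$$A^*y=x-(1+a)\bar x,\qquad \|\bar y\|^2-\theta\langle A\bar x,\bar y\rangle\le\langle y+Az,\bar y\rangle. \tag{4.2}$$

Since $2\langle y+Az,\bar y\rangle\le\|y+Az\|^2+\|\bar y\|^2$, the inequality in (4.2) yields

$$W(\bar\xi)\le\|y+Az\|^2=W(\xi)+2\langle\bar x,A^*y\rangle+\|Az\|^2.$$

The equation in (4.2) now removes $y$:

$$
\begin{aligned}
W(\bar\xi)-W(\xi)&\le2\langle\bar x,x-(1+a)\bar x\rangle+\lambda\|\bar x-\theta x\|^2\\
&=\lambda\theta^2\|x\|^2+2(1-\lambda\theta)\langle x,\bar x\rangle-(2+2a-\lambda)\|\bar x\|^2\\
&\le c\|x\|^2-(c+\delta)\|\bar x\|^2,
\end{aligned}\tag{4.3}
$$

where the last step uses $2|\langle x,\bar x\rangle|\le\|x\|^2+\|\bar x\|^2$. Thus $V(\bar\xi)+\delta\|\bar x\|^2\le V(\xi)$. Summing over $n$ and using $V\ge0$ proves (4.1).

Finally, (1.4) implies (1.5). Indeed, $\lambda(1-\theta)^2\le2a\kappa$, and the Cauchy–Schwarz inequality gives $\lambda(1+\theta)^2=\lambda\big(2\theta+(1-\theta)\big)^2\le(4+2a)\kappa$. $\square$

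**Remark 4.1.** The two conditions in (1.5) say that the quadratic form on the first line of (4.3) is negative for a constant error, $\bar x=x\ne0$, and for an alternating one, $\bar x=-x\ne0$. For $\theta=1$ they allow $\lambda<1+a/2$, whereas (1.4) requires $\lambda<1$. For $\theta=-1$ they allow $\lambda<a/2$, whereas (1.4) requires $\lambda<a/(a+2)$. We do not claim that (1.5) is necessary.

### 4.2. Convergence Rate

The proof of the main theorem is complete. To obtain rates, we repeat its calculation with other points in place of $\mu_*$. For $\mu=(u,p)$ and $\nu=(v,q)$, let

$$R(\mu;\nu)=\langle a(v-g)+A^*q,u-v\rangle-\langle Av,p-q\rangle.$$

This function is affine in $\mu$, and (2.1) gives $R(\mu;\mu_*)\ge0$ for $\mu\in U\times B$. It is $\tau$ times the accuracy measure $(F(\nu),\mu-\nu)$ of [10].

**Lemma 4.2.** *Let $\mu\in U\times P$, and define $\xi=(x,y)$, $\bar\xi=(\bar x,\bar y)$ and $r$ in either of the following ways:*

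*(a) $\xi=\mu-\nu$, $\bar\xi=T\mu-\nu$ and $r=R(T\mu;\nu)$, where $\nu\in U\times B$;*

*(b) $\xi=\mu-\nu$, $\bar\xi=T\mu-T\nu$ and $r=0$, where $\nu\in U\times P$.*

*Then, with $z=\bar x-\theta x$,*

$$\|\bar y\|^2-\theta\langle A\bar x,\bar y\rangle+r\le\langle y+Az,\bar y\rangle+\langle\bar x,x-(1+a)\bar x-A^*y\rangle. \tag{4.4}$$

*Proof.* In case (a), write $\nu=(v,q)$. Then (3.1), tested with this $q$, reads

$$a(v-g)+A^*q=x-(1+a)\bar x-A^*y,\qquad \|\bar y\|^2-\theta\langle A\bar x,\bar y\rangle-\langle Av,\bar y\rangle\le\langle y+Az,\bar y\rangle.$$

Take the inner product of the equation with $\bar x$ and add it to the inequality.

In case (b), subtract the equations (3.1) for $\mu$ and $\nu$. Add the two inequalities, each tested with the dual output of the other step. This gives (4.2), and hence (4.4). $\square$

Doubling (4.4) and keeping the square that was discarded in Section 4.1, we obtain

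$$W(\bar\xi)-W(\xi)+2r+\|y+Az-\bar y\|^2\le2\langle\bar x,x-(1+a)\bar x\rangle+\|Az\|^2. \tag{4.5}$$

To state the estimates with the constants of [10], put

$$\Phi(\xi)=W(\xi)+\|x\|^2,\qquad\beta=\frac{\lambda(1-\theta)^2}{2a},\qquad\rho=\frac{1-\kappa}{1-\lambda\theta^2}.$$

In the notation of [10], $\Phi(\xi)=\tau\|\xi\|_G^2$ and $\Phi(\xi)-\beta\|y\|^2=\tau\|\xi\|_Q^2$. We have $\kappa=\lambda\theta^2+\beta$ and

$$\Phi(\xi)\ge\|x-\theta A^*y\|^2+(1-\lambda\theta^2)\|y\|^2. \tag{4.6}$$

Under (1.4), therefore, $\Phi$ is positive definite and $0<\rho\le1$.

**Theorem 4.3 (Contraction).** *Assume (1.4). In both cases of Lemma 4.2,*

$$\Phi(\xi)-\Phi(\bar\xi)-2r\ \ge\ \Phi(\bar\xi-\xi)-\beta\|\bar y-y\|^2\ \ge\ \rho\,\Phi(\bar\xi-\xi). \tag{4.7}$$

*Proof.* Let $(s,t)=\bar\xi-\xi$. Then $z=\theta s+(1-\theta)\bar x$ and

$$2\langle\bar x,x-(1+a)\bar x\rangle=\|x\|^2-\|\bar x\|^2-\|s\|^2-2a\|\bar x\|^2.$$

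Hence (4.5) becomes

$$\Phi(\xi)-\Phi(\bar\xi)-2r\ge\Phi(s,t)+2a\|\bar x\|^2-2(1-\theta)\langle A\bar x,t\rangle.$$

By Young's inequality, the last two terms together are at least $-\beta\|t\|^2$. By (4.6), $\beta\|t\|^2\le(1-\rho)\Phi(s,t)$. $\square$

Case (a) with $\nu=\mu_*$ gives [10, Theorem 4.2]. Case (b) adds that $T$ is nonexpansive in the norm $\Phi^{1/2}$, even when $\theta\ne1$. This is the fact needed for a nonergodic rate.

**Theorem 4.4 (Convergence rates).** *Let $\{\mu^n\}$ be generated by Algorithm 1 under (1.4), and let $\tilde\mu_N=\frac1{N+1}\sum_{n=0}^N\mu^{n+1}$. For all $N\ge0$ and $\nu\in U\times B$,*

$$R(\tilde\mu_N;\nu)\le\frac{\Phi(\mu^0-\nu)}{2(N+1)},\qquad \Phi(\mu^N-\mu^{N+1})\le\frac{\Phi(\mu^0-\mu_*)}{\rho\,(N+1)}. \tag{4.8}$$

*Proof.* Sum (4.7) in case (a) over $\mu=\mu^0,\dots,\mu^N$. Since $R(\cdot\,;\nu)$ is affine and $\Phi\ge0$, the first bound follows. For $\nu=\mu_*$ we have $r\ge0$, so the same sum gives

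$$\rho\sum_{n=0}^N\Phi(\mu^n-\mu^{n+1})\le\Phi(\mu^0-\mu_*).$$

Case (b) with $\mu=\mu^n$ and $\nu=\mu^{n+1}$ shows that the terms of this sum are nonincreasing. The last term is thus at most their average. $\square$

The first bound in (4.8) is [10, Theorem 4.5]. For $\theta=1$ we have $\rho=1$, and the second is [10, Theorem 4.6]. Passing from monotone increments to a nonergodic rate is the technique of [6, 10].

## 5. The Prediction-Correction Scheme

### 5.1. Algorithm

Define $S(x,y)=(A^*y,\theta Ax)$ on $U\times P$. For $\theta\in[-1,1]$ we have $\|S\|^2\le\lambda$. The second scheme of [10], which builds on [5], takes the following form.

> **Algorithm 2.** Choose $\mu^0\in U\times P$, $\tau,\sigma>0$, $\theta\in[-1,1]$ and $\gamma\in(0,1]$. For $n\ge0$, set
> $$\bar\mu^n=(\bar u^n,\bar p^n)=T\mu^n,\qquad \mu^{n+1}=\mu^n-\gamma(I-S)(\mu^n-\bar\mu^n).$$

In the notation of [10], $I-S=H^{-1}M$ and $\|\cdot\|^2=\tau\|\cdot\|_H^2$. For $\gamma=1$, the correction has the form of Tseng's forward-backward-forward step [11]. The next lemma adapts his estimate and replaces the componentwise expansions in [10, Lemmas 5.1 and 5.5].

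### 5.2. Convergence

**Lemma 5.1.** *Let $\theta\in[-1,1]$ and $\gamma\in(0,1]$. In both cases of Lemma 4.2, the vector $\xi^+=\xi-\gamma(I-S)(\xi-\bar\xi)$ satisfies*

$$\|\xi\|^2-\|\xi^+\|^2\ge\gamma\Big(2a\|\bar x\|^2+2r+(1-\lambda)\|\xi-\bar\xi\|^2\Big). \tag{5.1}$$

*Proof.* Put $w=\xi-\bar\xi$ and $e=w-Sw$. Collecting terms in (4.4) gives

$$\langle e,\bar\xi\rangle=\langle x-\bar x,\bar x\rangle-\langle A\bar x,y-\bar y\rangle+\langle y-\bar y,\bar y\rangle-\theta\langle A(x-\bar x),\bar y\rangle\ge a\|\bar x\|^2+r.$$

Since $\gamma^2\le\gamma$ and $2\langle e,w\rangle-\|e\|^2=\|w\|^2-\|Sw\|^2$,

$$\|\xi\|^2-\|\xi^+\|^2=2\gamma\langle e,\bar\xi+w\rangle-\gamma^2\|e\|^2\ge\gamma\Big(2\langle e,\bar\xi\rangle+\|w\|^2-\|Sw\|^2\Big).$$

The bound $\|S\|^2\le\lambda$ completes the proof. $\square$

**Theorem 5.2 (Contraction and convergence).** *Let $\{\mu^n\}$ be generated by Algorithm 2 with $\lambda<1$. Then*

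$$\|\mu^{n+1}-\mu_*\|^2\le\|\mu^n-\mu_*\|^2-\frac{1-\lambda}{4\gamma}\|\mu^n-\mu^{n+1}\|^2, \tag{5.2}$$

*and $u^n$ converges to the unique minimizer of $E$ in $U$.*

*Proof.* Apply (5.1) in case (a) with $\mu=\mu^n$ and $\nu=\mu_*$, so that $\xi^+=\mu^{n+1}-\mu_*$ and $r\ge0$. Since $\|\mu^n-\mu^{n+1}\|\le2\gamma\|\mu^n-\bar\mu^n\|$, we obtain (5.2). Summing (5.1) shows that $\|\bar u^n-u_*\|$ and $\|\mu^n-\bar\mu^n\|$ are square summable. Hence so is $\|u^n-u_*\|$. $\square$

### 5.3. Convergence Rate

**Theorem 5.3 (Convergence rates).** *Let $\{\mu^n\}$ be generated by Algorithm 2 with $\lambda<1$, and let $\bar\mu_N=\frac1{N+1}\sum_{n=0}^N\bar\mu^n$. For all $N\ge0$ and $\nu\in U\times B$,*

$$R(\bar\mu_N;\nu)\le\frac{\|\mu^0-\nu\|^2}{2\gamma(N+1)},\qquad \|\mu^N-\mu^{N+1}\|^2\le\frac{4\gamma\,\|\mu^0-\mu_*\|^2}{(1-\lambda)(N+1)}.$$

*Proof.* Summing (5.1) in case (a) over $\mu=\mu^0,\dots,\mu^N$ gives the first bound. In case (b) with $\mu=\mu^n$ and $\nu=\mu^{n+1}$, we have $\xi^+=\mu^{n+1}-\mu^{n+2}$. Thus (5.1) shows that $\|\mu^n-\mu^{n+1}\|$ is nonincreasing, and summing (5.2) gives the second bound. $\square$

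Since $\gamma\le1$, Theorems 5.2 and 5.3 contain [10, Theorems 5.2, 5.3, 5.4 and 5.6].

## 6. Conclusions

Once the dual error is eliminated, the convergence of Algorithm 1 reduces to the estimate (4.3) in two consecutive primal errors. This proves the theorem of Tian and Yuan under the weaker condition (1.5). Applying the same one-step relation to a test point, or to a second iterate, gives the rates for Algorithm 1 under (1.4) and for Algorithm 2 under $\lambda<1$. We have not determined the largest admissible step size for Algorithm 1.
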